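\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Div}{\mathrm{Div}}
\newcommand{\imb}{\mathrm{imb}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Mh}{\widehat{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{task}[theorem]{Task}

\title{How Balanced Should Covariates Be\\When Confounders Are Omitted at Random?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balancing weights control confounding by matching covariate means up to a tolerance $\tau$. A positive tolerance is usually seen as a concession to sampling noise. We show that it is needed even with unlimited data when confounders can go unrecorded. In our model the covariates are bounded and arbitrarily dependent, the mean outcome is linear in them with coefficients of $\ell_1$ norm at most $k$, and the target population is within KL divergence $\kappa$ of the treated one. Each covariate is hidden with probability at most $\eta$, and the outcome may load on whichever covariates are hidden. Fix $\kappa$ and let $\eta\to0$. Exact adjustment then has a worst-case bias that does not vanish. For $\eta\ll\tau\le\sqrt{\kappa\eta/2}$, the least worst-case mean absolute error of any estimator with tolerance $\tau$ is $(1+o(1))\,k\,(\tau+\kappa\eta/(2\tau))$, and averaging entropy balancing over tolerances attains it. The minimax root mean squared error is $(2+o(1))\,k\sqrt{\kappa\eta}$. It is attained, given $k$ but neither $\kappa$ nor $\eta$, by letting the outcomes choose the tolerance. For weights chosen without the outcomes, the best possible order is only $\eta^{1/3}$. Our upper bounds are nonasymptotic.
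\end{abstract}

\section{Introduction}

The participants who receive a treatment in an observational study generally differ from the population of interest. Covariate balancing corrects for this by reweighting them. Given covariates $X_i$ and a vector $\Mh$ of target means, it solves
\begin{align}
\label{eq:program}
\min_W\quad & \Div(W)\\
\text{s.t.}\quad & \Big|\sum_{\text{treated }i}W_iX_{ij}-\Mh_j\Big|\le\tau\quad\text{for every recorded covariate }j.\nonumber
\end{align}
Here $W$ ranges over probability distributions on the treated, and $\Div$ measures divergence from uniform weights.

\citet{kaul2025} ask how $\tau$ should be chosen. They observe that (\ref{eq:program}) resembles a PAC-Bayesian bound, and they seek a quantitative reason to prefer near-uniform weights even when outcomes are noiseless. They also propose letting the outcomes influence the regularization, against the principle that observational studies should be designed without outcome data \citep{rubin2008}. In their model, however, the outcome is exactly linear in the recorded covariates. Perfect balance, when feasible, then removes all error except the noise in $\Mh$.

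The picture changes when some covariates are not recorded. Large healthcare studies adjust for tens of thousands of variables, partly in the hope that this also balances those they lack \citep{zhang2022}. On the other hand, adjusting for a covariate can create bias \citep{ding2015}. So there is a second question behind the choice of $\tau$: when does balance on recorded covariates \emph{generalize} to hidden ones, and which tolerance makes it generalize best?

\subsection{Our Contributions}

We answer this question when each covariate is hidden with probability at most $\eta$. For example, $\eta=h/d$ if $h$ of $d$ covariates are omitted at random. We keep the bounded covariates and linear outcomes of \citet{kaul2025}, with coefficient norm $k$. We let the outcome depend on the hidden covariates in the worst possible way, and we replace overlap by a bound $\kappa$ on a KL divergence. No causal graph, factor structure or propensity model is assumed.

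The table shows the best achievable worst-case errors with unlimited data, divided by $k$, for fixed $\kappa$ as $\eta\to0$. Entries without $\Theta$ or $\Omega$ have sharp constants.

\begin{center}
\begin{tabular}{lll}
\toprule
Estimators allowed & Loss & Error\\
\midrule
Exact adjustment ($\tau=0$) & mean absolute & $\Omega(1)$\\
Tolerance $\tau$, with $\eta\ll\tau\le\sqrt{\kappa\eta/2}$ & mean absolute & $\tau+\kappa\eta/(2\tau)$\\
All & mean absolute & $\sqrt{2\kappa\eta}$\\
Weights chosen without outcomes & root mean squared & $\Theta(\eta^{1/3})$\\
All & root mean squared & $2\sqrt{\kappa\eta}$\\
\bottomrule
\end{tabular}
\end{center}

The second row is an exact frontier between balance and robustness to hidden confounding (Theorem~\ref{thm:frontier}). Its lower bound is not limited to weighting methods. The last two rows show that, in this model, ignoring the outcomes costs a polynomial factor, and that using them to choose the tolerance is optimal (Theorems~\ref{thm:tuned} and~\ref{thm:blind}).

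The sharp upper bounds come from one inequality about the whole solution path of (\ref{eq:program}), valid for every dataset (Theorem~\ref{thm:area}). Section~\ref{sec:extensions} extends the results to noisy finite samples and to nonlinear outcomes.

\section{Previous Work}

\subsection{Balancing Algorithms and Analyses}

\textbf{Entropy balancing} \citep{hainmueller2012} uses the KL divergence in (\ref{eq:program}), and \textbf{stable balancing weights} \citep{zubizarreta2015} use the $\chi^2$ divergence. The dual program is an $\ell_1$-regularized fit \citep{dudik2007,wang2020}, and solvers for such regularization paths are available \citep{sverdrup2026}. The analyses of \citet{athey2018}, \citet{wang2020}, \citet{hirshberg2021} and \citet{kaul2025} assume that the recorded covariates account for all confounding.

\subsection{Hidden Confounders}

\textbf{Covariate sampling.} The idea of treating recorded covariates as a random subset of all covariates is due to \citet{altonji2005}. It motivates sensitivity analyses that compare hidden variables with recorded ones \citep{oster2019,cinelli2020}. The closest framework to ours is that of \citet{diegert2025}. They derive limits of sensitivity parameters under random covariate selection, given conditions on the covariance matrix. We study the optimal estimation error, under arbitrary dependence.

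\textbf{Regularization against confounding.} \citet{janzing2019} argued that ridge and lasso penalties reduce confounding bias even in the population limit, using a random linear mixing model. Spectral deconfounding \citep{cevid2020} exploits hidden factors that affect many covariates. \citet{zhang2022} assume that the recorded covariates pinpoint the hidden one. Our results support Janzing's message without such structure.

\textbf{Information budgets.} \citet{damour2021} show that strict overlap limits the average unadjusted imbalance, in terms of the operator norm of the covariance. The correlation rounding lemma \citep{raghavendra2012} shows that a bounded amount of information cannot be spent on every coordinate. \citet{chen2023} obtains guarantees for synthetic control, averaged over a random treatment time, from online regret bounds. These ideas suggest an error of order $\sqrt\eta$ for a typical held-out variable. To our knowledge, the frontier, the sharp constants and the cost of ignoring outcomes are new.

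\subsection{Stability and Data-Driven Regularization}

Bounding the effect of deleting a training example by its dual variable is a classical leave-one-out technique \citep{jaakkola1999}, as is deriving stability from strong convexity \citep{bousquet2002}. Lemma~\ref{lem:delete} applies both to covariates instead of examples. Our tuning rule is a relative of Lepski's method \citep{lepski1990} and of the intersection of confidence intervals \citep{goldenshluger1997}. It integrates violations along the path instead of stopping at the first one, which yields the sharp constant.

\section{Preliminaries}

Each participant has covariates $X\in[-1,1]^d$ and a potential outcome $Y(1)$ under treatment. Let $\cS$ be the law of $X$ among the treated, $\cT$ its law in the target population, and $M=\E_\cT X$. We estimate $\mu_1=\E_\cT Y(1)$. The covariates in a set $H\subseteq[d]$ are hidden, and those in $O=[d]\setminus H$ are recorded.

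In a sample, the analyst sees $(X_{i,O},Y_i(1))$ for $n$ treated participants, and the coordinates $\Mh_O$ of an estimate $\Mh\in[-1,1]^d$ of $M$. To isolate confounding, we state optimality results for the following version with unlimited data.

\begin{task}[Population estimation]
\label{task}
Let $\cS$ and $\cT$ be finitely supported. Estimate $\mu_1$ from $H$, the law of $(X_O,Y(1))$ among the treated, and the law of $X_O$ under $\cT$. The estimator may be randomized.
\end{task}

A randomized estimator can draw its own samples, so lower bounds for this task hold at every sample size.

An estimator has \emph{tolerance} $\tau$ if, for every input and every vector $u$,
\begin{equation}
\label{eq:tolerance}
\E_\cS[Y(1)\mid X_O]=u^\top X_O\quad\Longrightarrow\quad|\E\hat\mu_1-u^\top M_O|\le\tau\|u\|_1 .
\end{equation}
In words, its bias would be at most $\tau\|u\|_1$ if the recorded covariates sufficed. Reweighting $\cS$ by a function of $X_O$ that balances the recorded means within $\tau$ has this property. The adjustment formula $\E_\cT\E_\cS[Y(1)\mid X_O]$ has tolerance $0$. That formula is the limit of consistent matching, inverse propensity, regression and doubly robust estimators.

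An estimator is \emph{blind} if it is a weighted sum of treated outcomes, with weights computed only from recorded covariate information and external randomness. The weights may have either sign. The sum may run over an i.i.d.\ sample, or over the population, as in $\E_\cS[w(X_O)Y(1)]$.

\subsection{Mathematical Notation}

Write $x_+=\max(x,0)$. For a distribution $W$ on the treated and a set $A\subseteq[d]$, define
\[
b(W)=\sum_iW_iX_i-\Mh,\qquad\imb_A(W)=\max_{j\in A}|b_j(W)|,\qquad\imb(W)=\imb_{[d]}(W),
\]
with $\imb_\emptyset=0$. The analyst can compute $\imb_O$ but not $\imb$.

Weights range over a nonempty compact convex set $\mathcal C$ of distributions, by default all of them. The function $\Div:\mathcal C\to[0,\infty)$ is continuous and strongly convex:
\begin{equation}
\label{eq:strong}
\Div(aV+(1-a)W)\le a\,\Div(V)+(1-a)\Div(W)-\tfrac{a(1-a)}2\|V-W\|_1^2\quad(0\le a\le1).
\end{equation}
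Neither $\mathcal C$ nor $\Div$ depends on $H$. With $U$ the uniform distribution, $\KL(W\|U)$ satisfies (\ref{eq:strong}) by Pinsker's inequality, and $\frac12\sum_i(W_i-U_i)^2/U_i$ satisfies it by Cauchy--Schwarz.

Let $t_A=\min_{W\in\mathcal C}\imb_A(W)$. For $t>t_A$, let $W_A^t$ be the unique minimizer of $\Div$ subject to $\imb_A\le t$. Thus $W_O^t$ solves (\ref{eq:program}) at tolerance $t$. Its estimate is
\[
\hat\mu^t=\sum_i(W_O^t)_i\,Y_i(1).
\]

The same notation covers Task~\ref{task}. There the participants are the support points of $\cS$, their outcomes are conditional means, $\Mh=M$, and $\Div(W)=\KL(W\|\cS)$. The solution $W_O^t$ is an exponential tilt of $\cS$ in the recorded covariates, so $\hat\mu^t$ can be computed from the inputs of the task.

\subsection{Assumptions}

\begin{assumption}[Random omission]
\label{asm:omit}
$H$ is independent of the covariates, the treatments and $\Mh$, and $\mathbb P(j\in H)\le\eta$ for every $j$. Omissions may be arbitrarily dependent on each other.
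\end{assumption}

\begin{assumption}[Linear outcomes]
\label{asm:linear}
Given $H$, there is a vector $v$ with $\|v\|_1\le k$ such that $\E[Y(1)\mid X]=v^\top X$, both among the treated and in the target. The outcome model, including $v$, may depend on $H$.
\end{assumption}

Together these say that a hidden covariate is unremarkable in its relation to treatment and to other covariates, but may be the main determinant of the outcome. Sensitivity analyses such as those of \citet{rosenbaum2002} likewise leave the relation to the outcome unrestricted. One special case is an outcome that is itself a randomly chosen variable of the database, so that $k=1$ and $\eta=1/d$.

Our lower bounds use this freedom. If $v$ were fixed before $H$, exact balance would have mean absolute error at most $2k\eta$ in Task~\ref{task}.

\begin{assumption}[Overlap on average]
\label{asm:kl}
$\KL(\cT\|\cS)\le\kappa$.
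\end{assumption}

For $p\in\{1,2\}$, the \emph{risk} of an estimator in Task~\ref{task} is
\[
\cR_p=\sup\,\big(\E|\hat\mu_1-\mu_1|^p\big)^{1/p}.
\]
The expectation includes $H$. The supremum is over all $d$ and all instances satisfying Assumptions~\ref{asm:omit}--\ref{asm:kl}, for given $k,\kappa,\eta>0$.

\subsection{Why Perfect Balance Fails}
\label{sec:urn}

An urn holds $m+L$ balls, half labelled $+1$ and half $-1$, where $L\ge1$. Under $\cS$, the covariates $X_1,\dots,X_m$ are drawn without replacement. Let $Z=\sum_jX_j$, and let $d\cT/d\cS$ be a function of $Z$. By symmetry, all covariates have the same target mean $\beta=\E_\cT Z/m$.

Once the covariates other than $X_j$ are drawn, $L+1$ balls remain, and all the labels sum to zero. Hence
\begin{equation}
\label{eq:urn}
\E_\cS[X_j\mid X_{-j}]=-\frac1{L+1}\sum_{l\ne j}X_l,\qquad\text{with coefficient norm }\ \ell=\frac{m-1}{L+1}.
\end{equation}
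Suppose $H=\{j\}$ and $Y(1)=kX_j$. Then $\mu_1=k\beta$, while the adjustment formula gives $-k\ell\beta$. By (\ref{eq:tolerance}), every estimator with tolerance $\tau$ satisfies
\begin{equation}
\label{eq:urnbias}
\mu_1-\E\hat\mu_1\ \ge\ k\big(\beta+\ell\beta-\ell\tau\big)=k\big(\tau+(\beta-\tau)(1+\ell)\big).
\end{equation}

Now take $m=d$ odd and $L=1$, so that $Z=\pm1$. Let $d\cT/d\cS=1+cZ$ with $0<c\le\frac12$. Then $\KL(\cT\|\cS)\le c^2$ and $\beta=c/d$. Making no adjustment gives bias $kc/d$. Exact adjustment gives bias at least $kc/2$, \emph{whichever} covariate is hidden and however large $d$ is.

In this example the exact entropy balancing weights have zero recorded imbalance and divergence at most $c^2$. So a guarantee for hidden covariates cannot follow from small imbalance and small divergence alone. We will use optimality of the weights at a positive tolerance.

\section{Analysis of the Balancing Path}

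Our basic result says that hidden covariates cannot exceed the tolerance by much along the path as a whole.

\begin{theorem}[Area bound]
\label{thm:area}
Fix any covariates in $[-1,1]^d$ and any $\Mh$. Under Assumption~\ref{asm:omit}, every $V\in\mathcal C$ satisfies
\[
\E\int_{\imb(V)}^\infty\big(\imb(W_O^t)-t\big)_+\,dt\ \le\ \eta\,\Div(V).
\]
\end{theorem}

Averaging over the path turns this into the optimal tradeoff. Define
\[
\tau_*=\sqrt{\kappa\eta/2},\qquad
\Phi(\tau)=\begin{cases}\tau+\dfrac{\kappa\eta}{2\tau}&0<\tau\le\tau_*,\\[2mm]\sqrt{2\kappa\eta}&\tau\ge\tau_*.\end{cases}
\]

\begin{theorem}[Exact frontier]
\label{thm:frontier}
Consider Task~\ref{task} under Assumptions~\ref{asm:omit}--\ref{asm:kl}.
\begin{enumerate}
\item[(a)] Let $\tau>0$ and $a=\min(\tau,\tau_*)$. The blind weights $\overline W=\frac1{2a}\int_0^{2a}W_O^t\,dt$ have tolerance $\tau$ and $\cR_1\le k\,\Phi(\tau)$.
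\item[(b)] Fix $\kappa$, and let $\eta\to0$ with $\tau/\eta\to\infty$. Every estimator with tolerance $\tau$ has $\cR_1\ge(1-o(1))\,k\,\Phi(\tau)$. Every estimator whatsoever has $\cR_1\ge(1-o(1))\,k\sqrt{2\kappa\eta}$.
\end{enumerate}
\end{theorem}

Next we let the outcomes select a point on the path. For a candidate value $z\in\mathbb R$ and a slack $s>t_O$, define
\begin{equation}
\label{eq:rule}
F_s(z)=\int_s^\infty\big(|\hat\mu^t-z|-k(t+s)\big)_+\,dt,\qquad
\rho(z)=\inf_{s>t_O}\Big\{4ks+2\sqrt{kF_s(z)}\Big\}.
\end{equation}
Let $I$ be the closure of $\{\hat\mu^t:t>t_O\}$. The \textbf{path-tuned estimate} $\hat\mu^\star$ is the point of $I$ nearest to $\sup_z\{z-\rho(z)\}$. It uses $k$, but not $\kappa$ or $\eta$.

\begin{theorem}[Optimal tuning]
\label{thm:tuned}
Let Assumptions~\ref{asm:omit} and~\ref{asm:linear} hold.
\begin{enumerate}
\item[(a)] Fix any covariates and $\Mh$, and suppose $Y_i(1)=v^\top X_i$. Then
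\[
\Big(\E\big(\hat\mu^\star-v^\top\Mh\big)^2\Big)^{1/2}\le k\inf_{V\in\mathcal C}\Big\{4\,\imb(V)+2\sqrt{\eta\,\Div(V)}\Big\}.
\]
In particular, in Task~\ref{task} under Assumption~\ref{asm:kl}, $\hat\mu^\star$ has $\cR_2\le2k\sqrt{\kappa\eta}$.
\item[(b)] For fixed $\kappa$ and $\eta\to0$, every estimator has $\cR_2\ge(2-o(1))\,k\sqrt{\kappa\eta}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Price of blindness]
\label{thm:blind}
Let $\kappa\le1$ and $\eta\le\frac18$. In Task~\ref{task} under Assumptions~\ref{asm:omit}--\ref{asm:kl},
\[
\tfrac19\,k\sqrt\kappa\,\eta^{1/3}\ \le\ \inf_{\text{blind estimators}}\cR_2\ \le\ 3\,k\sqrt\kappa\,\eta^{1/3}.
\]
\end{theorem}

The lower bounds allow the estimator to know $k$, $\kappa$ and $\eta$. They already hold when a single uniformly chosen covariate is hidden.

\subsection{Intuition}

Imagine solving (\ref{eq:program}) with all $d$ covariates. Each constraint has a Lagrange multiplier, and deleting a constraint moves the weights by at most that multiplier. The multipliers sum to the rate at which the optimal divergence falls as the tolerance is relaxed. The divergence can fall by at most $\kappa$ in total, and a random omission removes at most an $\eta$ share of the multipliers on average. This gives the area bound. Near $t=0$ the multipliers can be huge, which is why perfect balance is fragile.

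Theorem~\ref{thm:tuned}(a) has the PAC-Bayesian form that \citet{kaul2025} were looking for: an imbalance term plus a divergence term. The role of the sample size is played by $1/\eta$, the number of covariates per hidden covariate.

Outcomes help because they reveal when tightening has gone too far. Without hidden confounders or noise, $\hat\mu^t$ stays within $kt$ of the truth. The quantity $F_s(z)$ measures how far the path leaves this cone around $z$, and $\hat\mu^\star$ stays close to every $z$ for which it is small. Blind weights have no such signal. They must stay loose in every study in order to be safe in a few.

\subsection{Proof of the Upper Bounds}

Fix $A\subseteq[d]$ and $t>t_A$, and write $W=W_A^t$ and $G_A(t)=\Div(W)$. Slater's condition holds. By Lagrange duality, there is a vector $\theta$ supported on $A$ such that $W$ minimizes $\Div+\theta^\top b$ over $\mathcal C$, and
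\begin{equation}
\label{eq:slack}
\theta_jb_j(W)=t|\theta_j|\quad\text{for all }j.
\end{equation}
By (\ref{eq:strong}), the minimized function grows quadratically away from $W$:
\begin{equation}
\label{eq:growth}
\Div(V)-\Div(W)\ \ge\ \theta^\top\big(b(W)-b(V)\big)+\tfrac12\|V-W\|_1^2\quad\text{for all }V\in\mathcal C.
\end{equation}
Combining the last two displays with H\"older's inequality gives
\begin{equation}
\label{eq:growth2}
\Div(V)-G_A(t)\ \ge\ \|\theta\|_1\big(t-\imb_A(V)\big)+\tfrac12\|V-W\|_1^2 .
\end{equation}
Taking $V=W_A^{t'}$ shows that $-\|\theta\|_1$ is a subgradient of $G_A$ at $t$. So $G_A$ is convex and continuous on $(t_A,\infty)$. For $t'<t$, the same choice gives $\frac12\|W_A^{t'}-W_A^t\|_1^2\le G_A(t')-G_A(t)$, so the path is continuous.

For the full set $A=[d]$, write $W^t$ and $\theta^t$ for the solution and its multiplier, and let $y(t)=\|\theta^t\|_1$. These do not depend on $H$. Since $-y$ is a subgradient of $G_{[d]}$, and $0\le G_{[d]}(t)\le\Div(V)$ for $t>\imb(V)$, we obtain
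\begin{equation}
\label{eq:budget}
\int_{\imb(V)}^\infty y(t)\,dt\le\Div(V).
\end{equation}

\begin{lemma}[Deleting covariates]
\label{lem:delete}
For $t>t_{[d]}$ and every $H$, the distance $\Delta_t=\|W_O^t-W^t\|_1$ satisfies
\[
\Delta_t\le\sum_{j\in H}|\theta_j^t|\max_i|X_{ij}|.
\]
\end{lemma}

\begin{proof}
Let $\theta,b$ be the multiplier and imbalance vector of $W^t$, and $\theta',b'$ those of $W_O^t$. Apply (\ref{eq:growth}) at each solution with $V$ equal to the other, and add:
\[
\Delta_t^2\le\theta^\top(b'-b)+\theta'^\top(b-b').
\]
The last term is nonpositive, because $\theta'^\top b\le t\|\theta'\|_1=\theta'^\top b'$. For $j\in O$ we have $|b_j'|\le t$, so $\theta_j(b_j'-b_j)\le0$ by (\ref{eq:slack}). For $j\in H$ we have $|b_j'-b_j|\le\Delta_t\max_i|X_{ij}|$. Sum these bounds, and divide by $\Delta_t$ if it is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:area}]
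The covariates are bounded by one. By Lemma~\ref{lem:delete} and Assumption~\ref{asm:omit},
\begin{equation}
\label{eq:key}
\imb(W_O^t)\le t+\Delta_t,\qquad\E\Delta_t\le\eta\,y(t).
\end{equation}
Integrate over $t$ and apply (\ref{eq:budget}).
\end{proof}

In Task~\ref{task} we take $V=\cT$, which has $\imb(V)=0$ and $\Div(V)\le\kappa$. There, any weights $W$ have error $|v^\top b(W)|\le k\,\imb(W)$.

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(a)]
By convexity, $\imb_O(\overline W)\le\frac1{2a}\int_0^{2a}t\,dt=a\le\tau$. By convexity and Theorem~\ref{thm:area},
\[
\E\,\imb(\overline W)\le a+\frac1{2a}\,\E\int_0^{2a}\big(\imb(W_O^t)-t\big)_+dt\le a+\frac{\kappa\eta}{2a}=\Phi(\tau).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:center}
For any outcomes, $|\hat\mu^\star-z|\le\rho(z)$ for all $z\in\mathbb R$.
\end{lemma}

\begin{proof}
Let $J_z=[z-\rho(z),z+\rho(z)]$. Take $z_1,z_2$ at distance $\delta$, take $s_1,s_2>t_O$, and put $s=\max(s_1,s_2)$. Since $F_s$ is nonincreasing in $s$, the triangle inequality gives
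\[
F_{s_1}(z_1)+F_{s_2}(z_2)\ge\int_s^\infty\big(\delta-2k(t+s)\big)_+dt=\frac{(\delta-4ks)_+^2}{4k}.
\]
Hence $\delta\le\sum_{i=1}^2\big(4ks_i+2\sqrt{kF_{s_i}(z_i)}\big)$, and so $\delta\le\rho(z_1)+\rho(z_2)$. The intervals $J_z$ therefore intersect pairwise, and all contain $z_0=\sup_z\{z-\rho(z)\}$.

If $z$ is at distance $\delta$ from $I$, then $F_s(z)\ge(\delta-2ks)_+^2/(2k)$ for all $s$, so $\delta\le\rho(z)$. Thus each $J_z$ meets $I$. The path is continuous, so $I$ is an interval. An interval that contains $z_0$ and meets $I$ also contains the point of $I$ nearest to $z_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}(a)]
Let $z=v^\top\Mh$ and $s>\imb(V)$. Then $s>t_{[d]}\ge t_O$ for every $H$. By (\ref{eq:key}), $|\hat\mu^t-z|\le k(t+\Delta_t)$ for $t\ge s$. Together with (\ref{eq:budget}), this gives
\[
\E F_s(z)\le k\int_s^\infty\E\Delta_t\,dt\le k\,\eta\,\Div(V).
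\]
Lemma~\ref{lem:center} gives $|\hat\mu^\star-z|\le4ks+2\sqrt{kF_s(z)}$. Take $L_2$ norms and let $s$ decrease to $\imb(V)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:blind}]
Use $W_O^t$ with $t=\sqrt\kappa\,\eta^{1/3}$. Inequality (\ref{eq:growth2}) with $A=[d]$ and $V=\cT$ gives $y(t)\le\kappa/t$. With $A=O$ and $V=W^t$, it gives $\Delta_t\le\sqrt{2\kappa}$. Therefore $\E\Delta_t^2\le\sqrt{2\kappa}\,\eta\kappa/t=\sqrt2\,t^2$. By (\ref{eq:key}), $\cR_2\le(1+2^{1/4})kt$.
\end{proof}

\subsection{Proof of the Lower Bounds}

Let $d=\lceil1/\eta\rceil$, and let $H$ be one uniformly chosen covariate. In asymptotic statements we may take $\eta=1/d$.

In every instance below, the density $r=d\cT/d\cS$ is bounded above and away from zero. Such a pair arises in an ordinary study with strict overlap: take $\cT$ as the whole population, and a propensity score proportional to $1/r$.

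\paragraph{Nearly Gaussian tilts.}
Fix $\epsilon\in(0,\frac14)$. Tilting a standard normal by $e^{ax}$ gives mean $a$ and KL divergence $a^2/2$. Take $a=(1-\epsilon/2)\sqrt{2\kappa}$, and clip $x$ to a large interval. This gives a continuous function $g$, bounded above and away from zero, whose tilt has divergence below $\kappa$ and mean above $(1-\epsilon)\sqrt{2\kappa}$. Both inequalities eventually hold along any sequence of centered, unit-variance variables that converges to a standard normal, by weak convergence and uniform integrability.

In the urn of Section~\ref{sec:urn}, $Z$ has variance $\omega^2=mL/(m+L-1)\le L$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables \citep{vatutin1982}. So $Z/\omega$ is asymptotically normal whenever $\omega\to\infty$. In that case $L\to\infty$, and the choice $d\cT/d\cS\propto g(Z/\omega)$ eventually gives
\begin{equation}
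\label{eq:tilt}
\KL(\cT\|\cS)\le\kappa,\qquad\beta\ge(1-\epsilon)\frac{\sqrt{2\kappa}\,\omega}m,\qquad1+\ell=\frac{m+L}{L+1}=(1+o(1))\frac m{\omega^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(b)]
We first treat arbitrary estimators. Let $\cS$ be uniform on $\{-1,1\}^d$. For a sign vector $\zeta$, let $d\cT/d\cS\propto g(\zeta^\top X/\sqrt d)$. For large $d$, Assumption~\ref{asm:kl} holds, and $M=\beta\zeta$ with $\beta\ge(1-\epsilon)\sqrt{2\kappa/d}$.

When $H=\{j\}$, let $Y(1)=kX_j$. Flipping $\zeta_j$ leaves the law of $X_{-j}$ under $\cT$ unchanged. So the estimator's input does not depend on $\zeta_j$, whereas $\mu_1=k\beta\zeta_j$. Averaging over $\zeta$ gives $\cR_1\ge k\beta$. Letting $\epsilon\to0$ proves the second claim, and the first claim for $\tau\ge\tau_*$.

Now let $\tau\le\tau_*$, and use the urn with $m=d$. The number $2\tau^2d^2/\kappa$ is at most $d$ and tends to infinity. As $L$ runs through the positive integers with $d+L$ even, $\omega^2$ starts at most $2$ and increases to $d$ in steps of at most $2$. Choose $L$ so that $|\omega^2-2\tau^2d^2/\kappa|\le2$. By (\ref{eq:tilt}),
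\[
\beta\ge(1-\epsilon-o(1))\,2\tau,\qquad1+\ell=(1+o(1))\frac\kappa{2\tau^2d}.
\]
Substituting into (\ref{eq:urnbias}) gives $\cR_1\ge k\big(\tau+(1-2\epsilon-o(1))\frac\kappa{2\tau d}\big)$. Let $\epsilon\to0$.
\end{proof}

For squared error, we compare a rare harmful omission with a common harmless one.

\begin{lemma}
\label{lem:two}
Take an urn with $2\le m\le d$ and $\KL(\cT\|\cS)\le\kappa$. Every blind estimator satisfies
\[
k\beta(1+\ell)\le\cR_2\left(\sqrt{\frac dm}+\ell\sqrt{\frac d{d-m+1}}\right).
\]
If $\ell=1$, every estimator satisfies this inequality.
\end{lemma}

\begin{proof}
Let $B\subseteq[d]$ have size $m-1$, and let $j\notin B$. Consider two instances, both on the event $H=\{j\}$.

In the first, the urn occupies the coordinates $B\cup\{j\}$, and the other covariates are zero. The outcome is $kX_j$, so $\mu_1=k\beta$.

The second is obtained by also setting $X_j$ to zero. Its covariate laws depend only on $B$, and its KL divergence is no larger, by data processing. Its outcome has conditional mean $-\frac k{m-1}\sum_{l\in B}X_l$. This satisfies Assumption~\ref{asm:linear}, with $\mu_1=-k\beta$.

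Let $\hat\mu$ and $\hat\mu'$ be the estimates in the two instances, and $e(B,j)$ and $e'(B,j)$ their root mean squared errors. We claim that $\E\hat\mu=\ell\,\E\hat\mu'$. The recorded covariates have the same laws in both instances. By (\ref{eq:urn}), the mean treated outcome given these covariates is $\ell$ times larger in the first. This proves the claim for blind estimators. If $\ell=1$, we may draw the second outcome from the law of $kX_j$ given $X_B$ in the untilted urn. The two inputs are then identical, so the claim holds for every estimator. In either case,
\[
k\beta(1+\ell)=(k\beta-\E\hat\mu)+\ell(\E\hat\mu'+k\beta)\le e(B,j)+\ell\,e'(B,j).
\]

By the definition of risk, every $A$ of size $m$ and every $B$ of size $m-1$ satisfy
\[
\frac1d\sum_{j\in A}e(A\setminus\{j\},j)^2\le\cR_2^2,\qquad\frac1d\sum_{j\notin B}e'(B,j)^2\le\cR_2^2 .
\]
So the averages of $e^2$ and $e'^2$ over all pairs $(B,j)$ are at most $\frac dm\cR_2^2$ and $\frac d{d-m+1}\cR_2^2$, respectively. Average the previous inequality over pairs, and apply Cauchy--Schwarz.
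\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}(b)]
Take $m=\lfloor\sqrt d\rfloor$ and $L=m-2$. Then $m+L$ is even, $\ell=1$, and $\omega^2=(\frac12+o(1))m$. By (\ref{eq:tilt}), $\beta\ge(1-\epsilon-o(1))\sqrt{\kappa/m}$. Since $m/d\to0$, Lemma~\ref{lem:two} gives
\[
\cR_2\ge(1-o(1))\,2k\beta\sqrt{m/d}\ge(1-\epsilon-o(1))\,2k\sqrt{\kappa/d}.
\]
Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:blind}]
Let $m$ be the smallest odd integer with $m\ge d^{1/3}$. Since $d\ge8$, we have $2\le m-1\le\frac32d^{1/3}\le d/2$. Take $L=1$ and $d\cT/d\cS=1+cZ$ with $c=\sqrt\kappa/2$. Then $\beta=c/m$ and $\ell=(m-1)/2$, so $\beta(1+\ell)\ge\sqrt\kappa/4$.

The bracket in Lemma~\ref{lem:two} is at most $(1+\frac34\sqrt2)\,d^{1/3}$. Since $d\le9/(8\eta)$, this is below $\frac94\eta^{-1/3}$, and the claim follows.
\end{proof}

\section{Extensions of Main Analysis}
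\label{sec:extensions}

\subsection{Finite Samples and Average Treatment Effects}

Sampling error and outcome noise add a separate term, and leave the constant $2$ intact. The proof is in Appendix~\ref{app:sample}.

\begin{theorem}
\label{thm:sample}
Let Assumptions~\ref{asm:omit}--\ref{asm:kl} hold, with $\kappa\eta\le1$ and $d\cT/d\cS\le R$. The supports need not be finite. Let $X_1,\dots,X_n$, with $n\ge2$, be i.i.d.\ from $\cS$, and let $\E\|\Mh-M\|_\infty^2\le\varepsilon^2$. Given the covariates, $\Mh$ and $H$, suppose the errors $Y_i(1)-v^\top X_i$ are independent, centered and $\sigma$-subgaussian. Compute $\hat\mu^\star$ with $\Div(W)=\KL(W\|U)$ and the cap $W_i\le2R/n$. Then, for an absolute constant $C$,
\[
\big(\E(\hat\mu^\star-\mu_1)^2\big)^{1/2}\le2k\sqrt{\kappa\eta}+C\left(k\varepsilon+(k+\sigma)\sqrt{\frac{R\log(dn)}n}\right).
\]
\end{theorem}

The estimator needs $k$ and $R$, but not $\sigma$. If $h$ of $d$ covariates are hidden at random and $d\ge hn$, then the first term is no larger in order than the second, because we may take $\kappa\le\log R$. When the same assumptions hold for the control group, the two bounds add up to a bound for the average treatment effect.

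\subsection{Nonlinear Outcomes}

In Task~\ref{task}, Assumption~\ref{asm:linear} can be relaxed to allow interactions of every order:
\begin{equation}
\label{eq:interactions}
\E[Y(1)\mid X]=\sum_{A\subseteq[d]}f_A(X_A),\qquad\sum_A|A|\,\|f_A\|_\infty\le k.
\end{equation}

\begin{theorem}
Under (\ref{eq:interactions}) and Assumptions~\ref{asm:omit} and~\ref{asm:kl}, for fixed $\kappa$ and $\eta\to0$, the minimax risks in Task~\ref{task} are still $\cR_1=(1+o(1))\,k\sqrt{2\kappa\eta}$ and $\cR_2=(2+o(1))\,k\sqrt{\kappa\eta}$.
\end{theorem}

\begin{proof}
The class contains the linear models, so the lower bounds persist. For the upper bounds, balance the finitely many features $\psi(X_A)/|A|$, where $A\ne\emptyset$ and $\psi$ takes values $\pm1$. Up to an additive constant, which does not affect either estimator's error, (\ref{eq:interactions}) is linear in these features with coefficient norm at most $k$.

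A feature is hidden when $A$ meets $H$, which has probability at most $|A|\eta$. Its magnitude is $1/|A|$. Lemma~\ref{lem:delete} therefore still yields (\ref{eq:key}), and the remaining steps are unchanged.
\end{proof}

\subsection{Many Hidden Covariates}

Suppose $H$ is a uniform subset of size $h\le d/16$. The upper bounds apply with $\eta=h/d$. The lower bounds also hold for this design, up to absolute constants. To see this, take an instance on $\lfloor d/(2h)\rfloor$ covariates and pad it with zero covariates. The number $Q$ of original covariates that are hidden has mean $q\in[\frac14,\frac12]$, and
\[
\mathbb P(Q=1)\ge\E Q-\E[Q(Q-1)]\ge q-q^2\ge\tfrac3{16}.
\]
Given $Q=1$, the hidden original covariate is uniform, which is the case treated above.

An average guarantee survives even when most covariates are hidden. Suppose $O$ is a uniform subset of size $d_0<d$, and let $j$ be a uniform element of $H$. Given $O\cup\{j\}$, the index $j$ is uniform on that set. The proof of Theorem~\ref{thm:frontier}(a), applied to these $d_0+1$ covariates with $\eta=1/(d_0+1)$ and $\tau=\tau_*$, gives
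\[
\E\,\frac1{|H|}\sum_{j\in H}|b_j(\overline W)|\le\sqrt{\frac{2\kappa}{d_0+1}}
\]
in Task~\ref{task}, regardless of $d$.

\section{Conclusion}

When confounders are omitted at random and may drive the outcome, overbalancing causes a bias that more participants cannot remove. For linear outcomes, this paper finds the exact asymptotic tradeoff and the best tolerance under absolute error, $\sqrt{\kappa\eta/2}$. Under squared error, it shows that letting outcomes select the tolerance is minimax optimal, while every blind weighting has a worse rate.

These are worst-case theoretical results, and we report no experiments. Random omission cannot be checked from the recorded data, and it excludes a confounder that is sure to be missing. We have not determined the sharp constant in Theorem~\ref{thm:blind}, or the exact frontier when $\tau=O(\eta)$. The path-tuned estimate also requires a valid bound $k$.

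\appendix

\section{Proof of Theorem~\ref{thm:sample}}
\label{app:sample}

Write $\gamma=\sqrt{R\log(dn)/n}$, $r_i=\frac{d\cT}{d\cS}(X_i)$ and $\bar r=\frac1n\sum_ir_i$. Note that $\E r_i=1$ and $\E r_i^2\le R$. The absolute constant $C$ may change between lines.

\paragraph{Comparison weights.}
We construct $V\in\mathcal C$, depending only on the covariates, such that
\begin{equation}
\label{eq:comparator}
\big(\E\,\imb(V)^2\big)^{1/2}\le\varepsilon+C\gamma,\qquad\E\,\KL(V\|U)\le(1+4\gamma)\kappa.
\end{equation}
If $\gamma>\frac14$, then $V=U$ works, because $\imb\le2$. Otherwise let $\mathcal E=\{\bar r\ge1-2\gamma\}$. The lower tail bound for nonnegative variables gives
\[
\mathbb P(\mathcal E^c)\le\exp\big(-n(2\gamma)^2/(2R)\big)\le n^{-2}.
\]
Set $V_i=r_i/(n\bar r)$ on $\mathcal E$, and $V=U$ otherwise. Both choices respect the cap, and
\[
\imb(V)\le\|\Mh-M\|_\infty+2\Big\|\frac1n\sum_ir_i(X_i-M)\Big\|_\infty+2\cdot\mathbf 1_{\mathcal E^c}.
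\]
Independent centered vectors $\xi_i\in\mathbb R^d$ satisfy $\E\|\sum_i\xi_i\|_\infty^2\le C\log(2d)\sum_i\E\|\xi_i\|_\infty^2$ \citep{dumbgen2010}. Taking $\xi_i=r_i(X_i-M)$ proves the first half of (\ref{eq:comparator}).

For the second half, let $\phi(x)=x\log x-x+1\ge0$. On $\mathcal E$,
\[
\bar r\,\KL(V\|U)=\frac1n\sum_i\phi(r_i)-\phi(\bar r)\le\frac1n\sum_i\phi(r_i).
\]
Now use $\E\phi(r_i)=\KL(\cT\|\cS)\le\kappa$ and $(1-2\gamma)^{-1}\le1+4\gamma$.

\paragraph{Outcome noise.}
Let $N_t=\sum_i(W_O^t)_i\,(Y_i(1)-v^\top X_i)$. The cap gives $\|W_O^t\|_2^2\le2R/n$. So, conditionally on the covariates, $\Mh$ and $H$, the variable $N_t$ is subgaussian with parameter $\nu=\sigma\sqrt{2R/n}$. If $\nu=0$, the noise terms below vanish. Otherwise, integrating the tail gives
\[
\E(|N_t|-x)_+\le\sqrt{2\pi}\,\nu\,e^{-x^2/(2\nu^2)}\quad\text{for }x\ge0.
\]

Put $z=v^\top\Mh$ and $s=\imb(V)+(\nu/k)\sqrt{2\log n}+1/n$. For $t\ge s$, we have $\imb(W_O^t)\le\min(t,2)+\Delta_t$. Therefore
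\[
\big(|\hat\mu^t-z|-k(t+s)\big)_+\le k\Delta_t+\big(|N_t|-ks-k(t-2)_+\big)_+ .
\]
Since $ks\ge\nu\sqrt{2\log n}$, the last term has conditional mean at most
\[
\frac{\sqrt{2\pi}\,\nu}n\exp\Big(-\frac{k^2(t-2)_+^2}{2\nu^2}\Big).
\]
Integrate over $t\ge s$, and apply (\ref{eq:budget}) and (\ref{eq:key}) conditionally on the covariates and $\Mh$. With (\ref{eq:comparator}), this gives
\[
k\,\E F_s(z)\le k^2\eta\kappa(1+4\gamma)+C(k+\nu)^2/n.
\]

\paragraph{Combining the bounds.}
By Lemma~\ref{lem:center},
\[
|\hat\mu^\star-\mu_1|\le4ks+2\sqrt{kF_s(z)}+k\|\Mh-M\|_\infty .
\]
The first and last terms have $L_2$ norm at most $C(k\varepsilon+(k+\sigma)\gamma)$. The middle term has $L_2$ norm at most $2k\sqrt{\kappa\eta}\,(1+2\gamma)+C(k+\sigma)\gamma$. Since $\kappa\eta\le1$, the theorem follows. \qed

\end{document}
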